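\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}\def\Z{\mathbb{Z}}\def\XX{\mathbb{X}}\def\E{\mathbf{E}}
\def\LL{\mathcal{L}}\def\e{\varepsilon}\def\o{\omega}
\def\La{\Lambda}\def\la{\lambda}\def\Si{\Sigma}
\def\dens{\operatorname{dens}}\def\covol{\operatorname{covol}}
\def\dist{\operatorname{dist}}

\title{On recovery of signals sampled below the Landau rate:\\
the case of repetitive sampling with finitely many step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper asks which sampling sets on the line determine signals whose spectrum is larger than the Nyquist--Landau rate permits. The question is answered for all repetitive sets with finitely many step sizes, including the uniformly recurrent sets of integers. Landau's density bound is necessary for uniqueness, for all bounded measurable spectra, if and only if the set fills a cut-and-project set in the sense of upper uniform density. For every other set of this class, there is a band wider than the bound in which a dense time-invariant class of signals can be recovered robustly on finite time intervals. The supremum of the measures of the recoverable spectra is computed for the Meyer sets of the class. It is infinite for the almost automorphic sets of the class that are not Meyer sets.
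\end{abstract}

\section{Introduction}

The paper studies when the Nyquist restriction can be bypassed with a given set of sampling times.

It was shown by Dokuchaev \cite{D} that a dense class of square-summable sequences can be recovered robustly from one periodic subsequence. That class is tied to the origin of time. A class defined by a weight on the spectrum would be time-invariant, and aliasing rules out such a dense class for periodic sampling. This raises the question of which sampling sets are subject to aliasing.

By Landau's theorem \cite{La2}, stable sampling of signals with spectrum $S$ requires a density of at least $|S|/2\pi$. Uniqueness is different: Landau \cite{La1} found perturbations of the integers that determine signals with arbitrarily large spectra. Further examples include the almost integer sequences of Olevskii \cite{O} and a sequence with two step sizes due to Lev and Tselishchev \cite{LT}; see also \cite{OU}. In these examples, the spectrum is chosen to suit the sampling set.

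The present paper decides the question for all repetitive sets with finitely many step sizes. Landau's phenomenon turns out to be the rule in this class. The only exceptions are the sets that fill a cut-and-project set, such as periodic sets and the Fibonacci chain, and for these no spectrum gives any gain. No arithmetic or spectral assumption on the sampling set is made, so the cut-and-project structure is derived from the absence of gain alone.

\subsubsection*{Some definitions and notations}

We write $e_t(\o)=e^{it\o}$. For a bounded measurable $S\subset\R$, let $PW_S$ be the space of signals
\[
x(t)=\frac1{2\pi}\int_S X(\o)e^{i\o t}d\o,\qquad X\in L_2(S).
\]
A set $\La\subset\R$ is a \emph{uniqueness set} for $S$ if no nonzero $x\in PW_S$ vanishes on $\La$. Let
\[
\sigma(\La)=\sup\Big\{\frac{|S|}{2\pi}:\ \La\text{ is a uniqueness set for }S\Big\},
\qquad
D(\La)=\lim_{L\to\infty}\sup_{t}\frac{\#(\La\cap[t,t+L))}{L}.
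\]
If $\La\subset\Z$ and $S\subset[-\pi,\pi]$, this is the problem of recovering a sequence from a subsequence.

A set is \emph{separated} if the distances between its distinct points are bounded away from zero. It is \emph{relatively dense} if it meets all intervals of some fixed length. A \emph{pattern} is an increasing sequence $\La=\{\la_n\}_{n\in\Z}$ whose steps $\la_{n+1}-\la_n$ take finitely many values, and in which each finite block of steps recurs with bounded gaps. (These are the repetitive Delone sets of finite local complexity.) We translate $\La$ so that $0\in\La$. The set $\La-\La$ has finitely many points in each bounded interval, and the sets
\[
R_L=\{r:\ (\La-r)\cap[-L,L]=\La\cap[-L,L]\}\subset\La,\qquad L\ge0,
\]
are relatively dense.

The \emph{hull} $\XX$ of $\La$ consists of the sets that coincide on each bounded interval with a translate of $\La$. Two of them are close if they coincide on a long interval $[-L,L]$ after a small shift. The hull is compact and metrizable, and the flow $T_t\Si=\Si-t$ on it is minimal. Let $\pi:\XX\to Z$ be its maximal equicontinuous factor, that is, the factor generated by the continuous eigenfunctions. Here $Z$ is a compact metrizable abelian group,
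\[
\pi(\La)=0,\qquad \pi(T_t\Si)=\pi(\Si)+\iota(t),
\]
and $\iota:\R\to Z$ is a continuous homomorphism with dense range. Let $\widehat\Si$ be the union of all $\Si'\in\XX$ with $\pi(\Si')=\pi(\Si)$. The pattern is \emph{almost automorphic} if some fibre of $\pi$ is a single point.

Let $H$ be a second countable locally compact abelian group. Let $\LL\subset\R\times H$ be a lattice that projects injectively to $\R$ and densely to $H$, and let $W\subset H$ be compact. The set
\[
M=\{t:\ (t,h)\in\LL\text{ for some }h\in W\}
\]
and its translates are called \emph{model sets}, or cut-and-project sets. We regard $\LL$ and $W$ as part of the data, and set $\dens M=|W|/\covol\LL$. This is the usual density if $|\partial W|=0$. A pattern is a \emph{Meyer set} if $\La-\La\subset\La+F$ for a finite set $F$. By Meyer's theorem \cite{Me,Mo}, every Meyer set is contained in a model set.

\section{Preliminary results: approximation in measure}

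Let $I$ be a bounded interval, and let $\|f\|=|I|^{-1}\int_I\min(1,|f|)\,d\o$. This functional defines convergence in measure on $I$. For $\Si\subset\R$, let $\delta_\Si(g)$ be the corresponding distance from $g$ to the linear span of $\{e_\la\}_{\la\in\Si}$. Note that
\begin{equation}\label{shift}
\delta_\Si(ge_t)=\delta_{\Si-t}(g).
\end{equation}

\begin{definition}
A set $\Si$ is total on $I$ if $\delta_\Si(g)=0$ for all measurable $g$.
\end{definition}

This property depends on $I$ only through its length.

\begin{lemma}\label{rule}
For any $\e>0$, there exist $\e'>0$, an integer $d$, and a polynomial
\begin{equation}\label{Q}
Q(v)=\sum_i a_iv_i+\sum_{i<j}a_{ij}v_iv_j,\qquad v\in\{0,1\}^d,\quad a_i,a_{ij}\in\Z,
\end{equation}
with the following property. Let $\Si\subset\R$, $\tau\in\R^d$, and $|g|\le1$ on $I$. If $\delta_\Si(ge_{v\cdot\tau})<\e'$ for all $v$ with $Q(v)=1$, then $\delta_\Si(g)<\e$.
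\end{lemma}

Since $Q(0)=0$, it is enough to verify the assumption for all $v\ne0$.

\begin{lemma}\label{dens}
\begin{enumerate}
\item[(i)] Suppose that, for any $\eta>0$, each finite subset of $\Si'$ has a translate in the $\eta$-neighbourhood of $\Si$. If $\Si'$ is total on $I$, then so is $\Si$.
\item[(ii)] A separated set $\Si$ is total on $I$ if $|I|<2\pi D(\Si)$.
\end{enumerate}
\end{lemma}

The next lemma supplies additional sampling times at no cost.

\begin{lemma}\label{fibre}
Let $\Si$ belong to the hull of a pattern. Then $\delta_\Si(e_t)=0$ for all $t\in\widehat\Si$ and all $I$.
\end{lemma}

\section{The main results: recoverability below the Landau rate}

\begin{definition}
A pattern $\La$ fills a model set if $\La\subset M$ for a model set $M$ with $\dens M=D(\La)$.
\end{definition}

This is a version of the maximal density condition of \cite{BHS}.

\begin{theorem}\label{main}
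For any pattern, $\sigma(\La)\ge D(\La)$, and equality holds if and only if $\La$ fills a model set. Any other pattern is total on an interval of length greater than $2\pi D(\La)$.
\end{theorem}

The next two theorems describe the size of the gain.

\begin{theorem}\label{meyer}
Any subset $\La$ of a model set $M$ satisfies $\sigma(\La)\le\dens M$. If a pattern $\La$ is a Meyer set, then
\[
\sigma(\La)=\min\{\dens M:\ M\text{ is a model set containing }\La\},
\]
and $\La$ is total on all intervals shorter than $2\pi\sigma(\La)$.
\end{theorem}

In particular, the formula applies to all patterns contained in $\Z$.

\begin{theorem}\label{aa}
An almost automorphic pattern that is not a Meyer set is total on every bounded interval, and $\sigma(\La)=\infty$.
\end{theorem}

\begin{corollary}\label{gen}
Let $\La$ be an almost automorphic pattern. There exists $g\in L_2(\R)$ whose translates $g(\cdot-\la)$, $\la\in\La$, span a dense subspace of $L_2(\R)$ if and only if $\La$ is not a Meyer set.
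\end{corollary}

\begin{example}{\rm
The following deformation is of the kind studied by Kellendonk and Sadun \cite{KS}. Consider the substitution $s(a)=bab$, $s(b)=aac$, $s(c)=bac$. The word $s^j(a)$ is the middle third of $s^{j+1}(y)$ for each letter $y$, so the words $s^j(a)$ define a two-sided sequence. Let $\mu=2\cos(2\pi/5)$ and
\[
(w_a,w_b,w_c)=\big(1,\cos(2\pi/5),\cos(4\pi/5)\big)-(3-\mu)^{-1}(1,1,1).
\]
Assign the step $1+\gamma w_y$ to the letter $y$, where $\gamma\ne0$ is small. Then $s^j(y)$ has length $3^j+\gamma\mu^jw_y$. Hence $\la_n=n+O(\gamma)$, and $\La-\La$ is not separated, so $\La$ is not a Meyer set. For a given $L$ and large $j$, every multiple of $3^{j+1}$ is within $O(\mu^j)$ of $R_L$. By Veech's theorem \cite{V}, $\La$ is almost automorphic. Thus $\sigma(\La)=\infty$, whereas $\sigma(\La)=1$ for $\gamma=0$.
}\end{example}

We now relate these results to earlier work. The sequence in \cite{LT} is specially constructed, and it has a Schwartz generator in all $L_p(\R)$ with $p>1$. Corollary \ref{gen} concerns only $L_2(\R)$, but it gives a criterion for a given set. Bertolini, Florit-Simon, Liehr and Taylor \cite{BFLT}, following Matei and Meyer \cite{MM}, showed that certain model sets are uniqueness sets for all $S$ with $|S|<2\pi\dens M$. By Theorem \ref{meyer}, they are uniqueness sets for no $S$ with $|S|>2\pi\dens M$. Model sets were characterized dynamically in \cite{BLM}, with the Meyer property among the conditions, and \cite{KS} shows that the dynamics does not determine this property. In Theorem \ref{main}, the Meyer property follows from the equality $\sigma(\La)=D(\La)$.

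\subsubsection*{Robustness of recovery}

For a measurable $\varrho:I\to[1,\infty)$, let $\mathcal X(\varrho,r)$ be the class of signals with spectrum in $I$ such that $\int_I|X|^2\varrho^2d\o\le r$. These classes are time-invariant. Their union over $r>0$ is dense among the square integrable signals with spectrum in $I$.

\begin{theorem}\label{robust}
Let a pattern $\La$ be total on $I$; we allow $I=\R$ if $\La$ is total on all bounded intervals. Then there exists $\varrho$ with the following property. For any $r,N,s,\e>0$, there exist a finite set $F\subset\La\cap(-\infty,-s]$, coefficients $h_t(\la)$, and $\rho>0$ such that
\[
\sup_{|t|\le N}\Big|x(t)-\sum_{\la\in F}h_t(\la)\big(x(\la)+\nu(\la)\big)\Big|\le\e
\]
for all $x\in\mathcal X(\varrho,r)$ and all noises $\nu$ with $\sup|\nu|\le\rho$. In particular, $\sigma(\La)\ge|I|/2\pi$.
\end{theorem}

This is the finite-horizon robustness considered in \cite{D}. It is weaker than stable sampling in the sense of \cite{La2}.

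\section{Proofs}

\subsubsection*{Special polynomials with exponents on a quadric}

Approximation of a constant by polynomials without a constant term is a standard tool for convergence in measure and in $L_p$, $p<1$; see \cite{Sh,KO}. We need the exponents to satisfy a quadratic equation. Below, the $\zeta_j$ are independent and uniformly distributed on the unit circle, and $\zeta^v=\prod_j\zeta_j^{v_j}$.

\begin{lemma}\label{poly}
For any $\e>0$, there exist $Q$ of the form (\ref{Q}) and $P(\zeta)=\sum_{v\in\{0,1\}^d,\,Q(v)=1}c_v\zeta^v$ such that $\E\min(1,|1-P(\zeta)|)<\e$.
\end{lemma}

{\em Proof of Lemma \ref{poly}}. Define Laurent polynomials $A_{k,l}$ in $\zeta_1,\dots,\zeta_n$ by
\[
\prod_{j=1}^n\Big(1+\frac{s\zeta_j+t\bar\zeta_j}{\sqrt n}\Big)=\sum_{k,l}A_{k,l}s^kt^l.
\]
Each monomial of $A_{k,l}$ has $k$ exponents equal to $1$, has $l$ exponents equal to $-1$, and has no other nonzero exponents. Let $G^{(n)}=n^{-1/2}\sum\zeta_j$. The logarithm of the product equals
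\[
sG^{(n)}+t\overline{G^{(n)}}-st-\frac1{2n}\sum_j(s^2\zeta_j^2+t^2\bar\zeta_j^2)+O(n^{-1/2}),
\]
uniformly for $|s|,|t|\le1$. By the central limit theorem, the law of large numbers, and Cauchy's formula, the $A_{k,l}$ converge jointly in distribution to the Taylor coefficients of $\exp(sG+t\bar G-st)$. Here $G$ is a standard complex Gaussian variable. In particular,
\begin{equation}\label{clt}
k!\,A_{k,0}\Rightarrow G^k,\qquad (-1)^kk!\,A_{k,k}\Rightarrow L_k(|G|^2),
\end{equation}
where $L_k(y)=\sum_j\binom kj(-y)^j/j!$ is the Laguerre polynomial.

{\em Step 1: arbitrary integer exponents.} Fej\'er's formula \cite[Theorem 8.22.1]{Sz} gives
\[
\pi^{1/2}k^{1/4}L_k(y)-e^{y/2}y^{-1/4}\cos(2\sqrt{ky}-\pi/4)\to0,\qquad k\to\infty,
\]
locally uniformly for $y>0$. The variable $y=|G|^2$ has density $e^{-y}$. By the Riemann--Lebesgue lemma, the pair $\pi^{1/2}k^{1/4}(L_k(y),L_{k+1}(y))$ converges in distribution to $(B,B)$. Here $B=e^{y/2}y^{-1/4}\cos\Theta$, and $\Theta$ is an independent uniform angle.

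Let $Y=(\zeta_0+\bar\zeta_0)B$, with $\zeta_0$ independent of $B$. Take $k$ large and then $n$ large. Then suitable constant multiples $Y'$ and $Y''$ of
\[
(\zeta_0+\bar\zeta_0)A_{k,k}\quad\text{and}\quad(\zeta_0+\bar\zeta_0)A_{k+1,k+1}
\]
have a joint law arbitrarily close to that of $(Y,Y)$. The integer-valued polynomial
\[
q(v)=\sum_{j=1}^n\frac{v_j(v_j+1)}2-kv_0^2
\]
equals $0$ at the origin and on the exponents of $Y'$. It equals $1$ on the exponents of $Y''$.

The variable $Y$ is real and symmetric, and $0<\E|Y|^p<\infty$ for $0<p<2$. For these $p$,
\[
\int_0^\infty\E\log|1-c^2Y^2|\,\frac{dc}{c^{p+1}}
=\E|Y|^p\int_0^\infty\log|1-a^2|\,\frac{da}{a^{p+1}},
\]
with absolute convergence. The last integral tends to $-\infty$ as $p\uparrow2$. By symmetry, $\E\log|1-cY|<0$ for some $c>0$. For independent copies $Y_j$ of $Y$, the law of large numbers now gives
\[
\sum_{j=1}^r cY_j\prod_{i<j}(1-cY_i)=1-\prod_{j=1}^r(1-cY_j)\to1\quad\text{a.s.}
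\]
Fix a large $r$, and then take $r$ copies of a sufficiently accurate pair $(Y',Y'')$ in disjoint blocks of variables. The Laurent polynomial
\[
P_0=\sum_{j=1}^r cY''_j\prod_{i<j}(1-cY'_i)
\]
satisfies $\E\min(1,|1-P_0|)<\e$. Its exponents satisfy $Q_0=1$, where $Q_0$ is the sum of the copies of $q$. Denote its variables by $w_1,\dots,w_m$.

{\em Step 2: exponents $0$ and $1$.} Let $G_0,\dots,G_N$ be independent standard complex Gaussians. Assign degree $1$ to $G_0$ and degree $-1$ to the others. The variables $U_i=G_0G_i$, $i\ge1$, have degree $0$.

Each $U_i$ has a density, so finitely many small disjoint closed squares carry nearly all of its law. Runge's theorem, applied to functions that are constant on each square, shows that $\bar U_i$ is a limit in probability of polynomials in $U_i$. Hence every Borel function of $U=(U_1,\dots,U_N)$ is a limit in probability of holomorphic polynomials in $U$.

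The variable $w=G_0/|G_0|$ is uniform on the circle. For large $N$, the quantity $b(U)=(N^{-1}\sum|U_i|^2)^{1/2}$ is close to $|G_0|$ in probability. Thus $w$ is close to $G_0/b(U)$, and $w^{-1}$ is close to $G_1b(U)/U_1$. It follows that each $w^k$, $k\in\Z$, can be approximated in probability by holomorphic polynomials in the $G_i$ that are homogeneous of degree $k$.

Replace every power $G_i^l$ in these polynomials by $l!\,A_{l,0}$, using one block of variables for each $i$. By (\ref{clt}), for any $k_0$ we obtain polynomials $F_k$, $|k|\le k_0$, whose joint law is arbitrarily close to that of $(w^k)_{|k|\le k_0}$. The exponents $v$ of $F_k$ have entries $0$ and $1$. They satisfy $\ell(v)=k$, where $\ell$ is a fixed linear form with coefficients $\pm1$.

Take $m$ independent copies of this family, and substitute the $j$th copy of $F_k$ for $w_j^k$ in each monomial of $P_0$. This gives $P$, with
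\[
Q(v)=Q_0(\ell_1(v),\dots,\ell_m(v)).
\]
This polynomial has degree at most two, takes integer values, and vanishes at the origin. Hence it has the form (\ref{Q}) on $\{0,1\}^d$. $\Box$

\medskip
{\em Proof of Lemma \ref{rule}}. Apply Lemma \ref{poly} with $\e/2$. For each $\o$, the vector $(\zeta_je_{\tau_j}(\o))_j$ has the same law as $\zeta$. By Fubini's theorem, for some value of $\zeta$,
\[
\Big\|g-\sum_vc_v\zeta^v\,ge_{v\cdot\tau}\Big\|<\e/2.
\]
Since $\|cf\|\le\max(1,|c|)\|f\|$, it remains to choose $\e'$ with $\e'\sum_v\max(1,|c_v|)<\e/2$. $\Box$

\medskip
{\em Proof of Lemma \ref{dens}}. (i) Fix $s\in\R$ and $\e>0$, and take $\e'$ and $d$ from Lemma \ref{rule}. For any $N$, the functions $e_t$, $|t|\le N$, are approximated within $\e'/2$ by finitely many exponential sums with frequencies in $\Si'$. These frequencies can be moved slightly into a translate of $\Si$. By (\ref{shift}), the set $J=\{t:\delta_\Si(e_se_t)<\e'\}$ contains arbitrarily long intervals.

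Choose $\tau_j$ successively as the centre of an interval in $J$ of radius greater than $\sum_{i<j}|\tau_i|$. Then $v\cdot\tau\in J$ for $v\ne0$, so $\delta_\Si(e_s)<\e$. Thus $\delta_\Si(e_s)=0$ for all $s$, and $\Si$ is total.

(ii) Let $|I|/2\pi<b<D(\Si)$. For each $N$, there is $s_N$ such that
\[
\#(\Si\cap[s_N,s_N+n))\ge bn,\qquad n=1,\dots,N.
\]
Otherwise every long interval could be divided, up to a bounded remainder, into intervals of density less than $b$. A subsequence of $\Si-s_N$ converges locally to a separated set $\Si'$ with $\#(\Si'\cap[0,n])\ge bn$ for all $n$.

A classical theorem \cite[Chapter 3]{Y} states that $\{e_{t_n}\}$ is complete in $C(\bar I)$ if $0<t_1<t_2<\cdots$ and $\liminf n/t_n>|I|/2\pi$. Hence $\Si'$ is total, and (i) applies. $\Box$

\medskip
{\em Proof of Lemma \ref{fibre}}. We use two known facts about a minimal homeomorphism $T$ of a compact metric space. In both, $v$ ranges over $\{0,1\}^d$.
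\begin{enumerate}
\item[(A)] For each $d$, there is a factor map $\pi'$ onto an inverse limit of minimal nilsystems with the following property. If $\pi'(y)=\pi'(y')$ and $U$ is a neighbourhood of $y'$, then there is $n\in\Z^d$ with $T^{v\cdot n}y\in U$ for all $v\ne0$. This is the quotient by a regionally proximal relation of higher order; see Shao and Ye \cite{SY} and Host, Kra and Maass \cite{HKM}.
\item[(B)] Write a minimal nilsystem as $G/\Gamma$, where $G$ is generated by its identity component and the element defining $T$. For each $y$, the closure of $\{(T^{v\cdot n}y)_v:n\in\Z^d\}$ is the set of dynamical cubes with first vertex $y$. It is invariant under $(g^{v_i})_v$ for all $g\in G$ and $i\le d$; see \cite{HKM,HK}.
\end{enumerate}

If $T_h$ is not minimal on $\XX$, then the flow has a continuous eigenfunction with a nonzero frequency in $(2\pi/h)\Z$. There are countably many frequencies, so we can fix $h>0$ such that $T=T_h$ is minimal. The spaces of continuous eigenfunctions of $T$ are one-dimensional and invariant under the flow. Hence these functions are eigenfunctions of the flow, and they factor through $\pi$.

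The sets $U_\e=\{\Si\in\XX:\delta_\Si(1)<\e\}$ are open. By (\ref{shift}), it suffices to show that $\Si\in U_\e$ whenever $\pi(\Si)=\pi(\Si')$ and $0\in\Si'$. Let Lemma \ref{rule} give $(\e',d,Q)$ for $\e$, and $(\e'',d',Q')$ for $\e'$.

Apply (A) with $d'$ and the neighbourhood $U_{\e''}$ of $\Si'$. By Lemma \ref{rule}, the whole fibre of $\pi'$ through $\Si'$ lies in $U_{\e'}$. By compactness, there are a nilsystem factor $p:\XX\to G/\Gamma$ and a neighbourhood $O$ of $p(\Si')$ such that $p^{-1}(O)\subset U_{\e'}$.

The factor $G/[G,G]\Gamma$ is a group rotation, so $\Si$ and $\Si'$ have the same image in it. Hence $p(\Si')=u\,p(\Si)$ for some $u\in[G,G]$. The commutator of $(g^{v_i})_v$ and $(f^{v_j})_v$ is $([g,f]^{v_iv_j})_v$. Therefore the group generated by the transformations in (B) contains $(u^{v_iv_j})_v$, and hence $(u^{Q(v)})_v$.

By (B), there is $n\in\Z^d$ such that $T^{v\cdot n}p(\Si)\in O$ whenever $Q(v)=1$. For these $v$, we have $T^{v\cdot n}\Si\in U_{\e'}$. Lemma \ref{rule} with $\tau=hn$ gives $\Si\in U_\e$. $\Box$

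\subsubsection*{The origin of the Meyer property}

\begin{lemma}\label{three}
Any pattern $\La$ has at least one of the following properties.
\begin{enumerate}
\item[(a)] It is total on every bounded interval.
\item[(b)] There is $c>0$ such that, for every $\Si\in\XX$, the set $\{t\in\widehat\Si:\dist(t,\Si)>c\}$ is relatively dense.
\item[(c)] It is a Meyer set.
\end{enumerate}
\end{lemma}

{\em Proof of Lemma \ref{three}}. Let $\XX_L$ be the set of $\Si\in\XX$ that coincide with $\La$ on $[-L,L]$, and let $K_L=\pi(\XX_L)$. These sets are compact. We have $\iota(R_L)\subset K_L$, and $K_L$ shrinks to $\{0\}$ as $L\to\infty$. In addition,
\[
\widehat\Si=\{t:\ \pi(\Si)+\iota(t)\in K_0\}.
\]

{\em Case 1: for every $L$, there are arbitrarily small $\theta\ne0$ such that $K_L$ meets $K_L+\iota(\theta)$.} We prove (a). As in \cite{O}, differences of nearby exponentials will produce multiplication by $\o$.

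Fix $I=[-\Omega,\Omega]$ and $\la\in\La$, and let $g(\o)=\o e_\la(\o)/\Omega$. Given $\e$, take $\e'$ and $d$ from Lemma \ref{rule}. Let $J=\{t:\delta_\La(ge_t)<\e'\}$.

We claim that $J$ meets $R_L$ for every $L>|\la|$. Choose $\Si,\Si'\in\XX_L$ such that $\pi(\Si')=\pi(\Si)+\iota(\theta)$ and $0<|\theta|\Omega<\e'$. Then $\la\in\Si$ and $\la+\theta\in\widehat\Si$. By Lemma \ref{fibre},
\[
\delta_\Si(g)\le\Big\|g-\frac{e_{\la+\theta}-e_\la}{i\theta\Omega}\Big\|\le|\theta|\Omega<\e'.
\]
An approximation within $\e'$ uses only the points of $\Si$ in some interval $[-L',L']$ with $L'\ge L$. Some translate $\La-t$ coincides with $\Si$ there. Then $t\in R_L\cap J$, as claimed.

If $t\in J$, then $t+R_L\subset J$ for large $L$, again because an approximation uses finitely many points. We can therefore choose $\tau_1,\dots,\tau_d$ successively in $J\cap R_L$, with increasing $L$, so that $v\cdot\tau\in J$ for all $v\ne0$. Lemma \ref{rule} gives $\delta_\La(g)<\e$, and hence $\delta_\La(g)=0$.

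Thus the closure in measure of the span of $\{e_\la\}_{\la\in\La}$ is invariant under multiplication by $\o$. It contains $1$, so it contains all polynomials in $\o$. This proves (a).

\smallskip
If Case 1 fails, there are $L$ and $\eta>0$ such that the map $(k,s)\mapsto k-\iota(s)$ is injective on $K_L\times[-\eta,\eta]$. It is then a homeomorphism onto a compact subset of $Z$. Every orbit meets $\XX_L$, so countably many translates of this subset cover $Z$. By Baire's theorem, it has a nonempty interior $O$. The coordinate $s$ defines a continuous function $\phi:O\to[-\eta,\eta]$ such that
\begin{equation}\label{graph}
z+\iota(\phi(z))\in K_L\subset K_0,\qquad z\in O.
\end{equation}

{\em Case 2: $t+\phi(\iota(t))\notin\La$ for some $t$ with $\iota(t)\in O$.} For small $c>0$, the open set
\[
\{\Si\in\XX:\ \pi(\Si)\in O,\ \dist(\phi(\pi(\Si)),\Si)>c\}
\]
contains $T_t\La$. By minimality, every orbit visits it at a relatively dense set of times. By (\ref{graph}), $\phi(\pi(\Si))\in\widehat\Si$ on this set. This gives (b).

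{\em Case 3: $t+\phi(\iota(t))\in\La$ whenever $\iota(t)\in O$.} We prove (c). Fix $z_0=\iota(t_0)\in O$ and a compact symmetric neighbourhood $U$ of $0$ with $z_0+U+U\subset O$. Let
\[
\la_*=t_0+\phi(z_0),\qquad \psi(t)=\phi(z_0+\iota(t))-\phi(z_0).
\]
Then
\begin{equation}\label{psi}
\la_*+t+\psi(t)\in\La\qquad\text{if }\ \iota(t)\in U+U.
\end{equation}
Take $A=R_{L_1}$ with $L_1$ so large that $\iota(A)\subset U$, that $\la_*+A\subset\La$, and that $|\psi|$ on $A$ is less than the smallest step of $\La$. By (\ref{psi}), $\psi=0$ on $A$.

Let $\Delta$ bound the gaps of $A$. The set $F=(\La-\La)\cap[-\Delta-1,\Delta+1]$ is finite. Choose $\kappa\in(0,1)$ smaller than all distances between its distinct points. By uniform continuity of $\phi$ on $z_0+U+U$, there is $R=R_{L_2}\subset A$ such that
\[
|\psi(a-r)|=|\psi(a-r)-\psi(a)|<\kappa/2,\qquad a\in A,\ r\in R.
\]
Let $a$ and $a'$ be consecutive points of $A$. Both $a'-a$ and $a'-a+\psi(a'-r)-\psi(a-r)$ belong to $F$, the latter by (\ref{psi}). They differ by less than $\kappa$, so they are equal. Hence $\psi(a-r)$ does not depend on $a\in A$. Taking $a=r$ shows that it is zero.

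Now (\ref{psi}) gives $R-R\subset\La-\la_*$. Since $R$ is a relatively dense subset of $\La$, we have $\La\subset R+F'$ for a finite $F'$. Therefore $\La-\La\subset\La+(F'-F'-\la_*)$. $\Box$

\subsubsection*{Two estimates for model sets}

\begin{lemma}\label{lower}
If a pattern $\La$ is a Meyer set, then there is a model set $M\supset\La$ such that $\La$ is total on all intervals shorter than $2\pi\dens M$.
\end{lemma}

{\em Proof of Lemma \ref{lower}}. By Meyer's theorem, $\La$ lies in a model set with data $(H_0,\LL_0,W_0)$. No translation is needed, since $0\in\La$. For $(t,h)\in\LL_0$, let $t^*=(h,\iota(t))\in H_0\times Z$. Let $H$ be the closure of the group of all $t^*$. As $Z$ is compact, $\LL=\{(t,t^*)\}$ is a lattice in $\R\times H$. Let $W\subset W_0\times K_0$ be the closure of $\{\la^*:\la\in\La\}$. These data define a model set $M\supset\La$.

For $(s,y)\in\R\times H$, consider the set
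\[
M_{s,y}=\{s+t:\ (t,t^*)\in\LL,\ y+t^*\in W\}.
\]
It is separated, and it depends only on the class of $(s,y)$ modulo $\LL$. The mean of $\#(M_{s,y}\cap[0,1))$ over $(\R\times H)/\LL$ is $\dens M$. By Birkhoff's theorem, $D(M_{s,y})\ge\dens M$ for some $(s,y)$.

Write $y=(h,z)$ and take $\Si\in\pi^{-1}(z)$. Then $M_{s,y}-s\subset\widehat\Si$. By Lemmas \ref{dens}(ii) and \ref{fibre}, $\Si$ is total on the required intervals. By Lemma \ref{dens}(i), so is $\La$. $\Box$

\begin{lemma}\label{upper}
A model set $M$ is not a uniqueness set for any bounded measurable $S$ with $|S|>2\pi\dens M$.
\end{lemma}

{\em Proof of Lemma \ref{upper}}. The proof combines the duality for model sets used in \cite{MM} with a dimension count familiar from Gabor analysis \cite{DLL}. We may assume that $M$ is not translated. Choose a compact neighbourhood $U$ of $0$ in $H$ such that $W'=W+U-U$ satisfies $|W'|/\covol\LL<|S|/2\pi$.

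The dual lattice $\LL^0\subset\R\times\widehat H$ consists of the pairs $k=(\xi_k,\chi_k)$ with $e^{i\xi_kt}\chi_k(h)=1$ for all $(t,h)\in\LL$. It is countable. Its covolume is $1/\covol\LL$ for the product of $d\o/2\pi$ and the Plancherel measure. Since $\LL$ projects densely to $H$, we have $\xi_k\ne0$ for $k\ne0$.

Suppose that $\xi_k$ is restricted to a bounded set. Then each translate of a fixed compact subset of $\widehat H$ contains $\chi_k$ for a bounded number of indices $k$. Hence these $\chi_k$ form a Bessel family in $L_2$ of any compact subset of $H$. To see this, apply Schur's test to their Gram matrix with respect to an integrable majorant whose Fourier transform has compact support.

Let $N_\o=\{k:\o+\xi_k\in S\}$, and consider the bounded operators
\[
A_\o:\ell_2(N_\o)\to L_2(W'),\qquad A_\o u=\sum_ku(k)\bar\chi_k.
\]
Let $V_\o$ be the partial isometry in the polar decomposition of $A_\o$. It is measurable in $\o$, as the strong limit of $A_\o(A_\o^*A_\o+1/n)^{-1/2}$. Denote the coordinate vectors by $\mathbf 1_k$. Let $f_\o=V_\o\mathbf 1_0$ for $\o\in S$, and let $f_\o=0$ otherwise.

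We have $N_{\o+\xi_k}=N_\o-k$. Uniqueness of the polar decomposition gives $V_\o\mathbf 1_k=\bar\chi_kf_{\o+\xi_k}$ for $k\in N_\o$. Therefore, for each $\chi\in\widehat H$,
\[
\sum_{k\in\LL^0}\big|\widehat{f_{\o+\xi_k}}(\chi\chi_k)\big|^2=\|V_\o^*\chi\|_{\ell_2}^2\le|W'|.
\]
Integration over a fundamental domain of $\LL^0$ and Plancherel's theorem give
\[
\frac1{2\pi}\int_S\|f_\o\|_{L_2}^2\,d\o\le\frac{|W'|}{\covol\LL}<\frac{|S|}{2\pi}.
\]
For $\o\in S$, let $u_\o$ be the orthogonal projection of $\mathbf 1_0$ onto $\ker A_\o$, extended by zero outside $N_\o$. Then $|u_\o(k)|\le1$ and $u_\o(0)=1-\|f_\o\|_{L_2}^2$. Hence there are $c>0$ and a set $E\subset S$ of positive measure on which $u_\o(0)>c$.

Let $b_k=|U|^{-2}|\int_U\chi_k|^2$, so that $b_0=1$. By the Bessel property, the sum of $b_k$ over $\xi_k\in S-S$ is finite. The function $\sum_ku_\o(k)b_k\bar\chi_k$ is the convolution of $\sum_ku_\o(k)\bar\chi_k$ with a bounded function supported in $U-U$. Since $A_\o u_\o=0$, it vanishes on $W$. Thus
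\begin{equation}\label{null}
\sum_ku_\o(k)b_ke^{i\xi_kt}=0,\qquad t\in M,\ \o\in S.
\end{equation}

Choose a finite set $F\subset\LL^0$ such that the sum of $b_k$ over $k\notin F$, $\xi_k\in S-S$, is less than $c/2$. Shrink $E$, keeping its measure positive, so that $E\cap(E+\xi_k)=\emptyset$ for $k\in F\setminus\{0\}$. Define
\[
X(\o)=\sum_{k:\ \o-\xi_k\in E}u_{\o-\xi_k}(k)\,b_k.
\]
This function is bounded, vanishes outside $S$, and satisfies $|X|>c/2$ on $E$. For $t\in M$, equation (\ref{null}) gives
\[
\int X(\o)e^{i\o t}d\o=\int_Ee^{i\o t}\sum_ku_\o(k)b_ke^{i\xi_kt}\,d\o=0.\qquad\Box
\]

\subsubsection*{Proofs of the theorems}

{\em Proof of Theorem \ref{robust}}. Let $t_1,t_2,\dots$ enumerate the rational numbers. By Lemma \ref{dens}(i), each set $\La\cap(-\infty,-k]$ is total wherever $\La$ is. For $j\le k$, choose an exponential sum $P_{jk}$ with frequencies in this set such that $|e_{t_j}-P_{jk}|\le2^{-k}$ on $I\cap[-k,k]$, outside a set of measure at most $2^{-k}$. By the Borel--Cantelli lemma,
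\[
\varrho(\o)=(1+\o^2)\Big(1+\sum_k\sum_{j\le k}k\,|e_{t_j}(\o)-P_{jk}(\o)|\Big)
\]
is finite a.e.\ on $I$. Redefine it as $1$ on the exceptional set.

Let $x\in\mathcal X(\varrho,r)$. The Cauchy--Schwarz inequality gives, with an absolute constant $C$,
\[
|x'(t)|\le C\sqrt r,\qquad\Big|x(t_j)-\frac1{2\pi}\int_IXP_{jk}\,d\o\Big|\le\frac{C\sqrt r}k.
\]
The integral is a finite linear combination of samples taken on $\La\cap(-\infty,-k]$. Choose a sufficiently fine finite net of points $t_j$ in $[-N,N]$, and then a large $k\ge s$. This gives estimates with error at most $\e/2$ and with finitely many coefficients in total. For small $\rho$, the noise adds at most $\e/2$.

Finally, if $S=\{\o\in I:\varrho(\o)\le n\}$, then each $x\in PW_S$ lies in some $\mathcal X(\varrho,r)$. Hence $\La$ is a uniqueness set for $S$. Letting $n\to\infty$ gives $\sigma(\La)\ge|I|/2\pi$. $\Box$

\medskip
{\em Proof of Theorem \ref{meyer}}. Lemma \ref{upper} gives the upper bound. By Lemma \ref{lower} and Theorem \ref{robust}, it is attained for a Meyer pattern. $\Box$

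\medskip
{\em Proof of Theorem \ref{main}}. Lemma \ref{dens}(ii) and Theorem \ref{robust} give $\sigma(\La)\ge D(\La)$. If $\La$ fills a model set, equality follows from Lemma \ref{upper}.

Suppose that $\La$ is not total on any interval longer than $2\pi D(\La)$. Then property (a) in Lemma \ref{three} fails. If (b) held, we could adjoin to $\La$ a relatively dense set of new points of $\widehat\La$ and obtain a separated set $\Si\subset\widehat\La$ with $D(\Si)>D(\La)$. Lemmas \ref{dens}(ii) and \ref{fibre} would then make $\La$ total on an interval longer than $2\pi D(\La)$.

Hence $\La$ is a Meyer set. The model set $M$ from Lemma \ref{lower} satisfies
\[
\dens M\le D(\La)\le\sigma(\La)\le\dens M,
\]
so $\La$ fills $M$. Thus a pattern that fills no model set is total on an interval longer than $2\pi D(\La)$. For such a pattern, $\sigma(\La)>D(\La)$ by Theorem \ref{robust}. $\Box$

\medskip
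{\em Proof of Theorem \ref{aa}}. If the fibre of $\pi$ through $\Si$ is a single point, then $\widehat\Si=\Si$. This excludes (b) in Lemma \ref{three}, and (c) is excluded by assumption. Hence (a) holds, and Theorem \ref{robust} gives $\sigma(\La)=\infty$. $\Box$

\medskip
{\em Proof of Corollary \ref{gen}}. If $\La$ is not a Meyer set, take the weight $\varrho$ constructed above for $I=\R$. Then $\|(e_{t_j}-P_{jk})/\varrho\|_{L_2}\to0$ as $k\to\infty$. The functions $e_{t_j}/\varrho$ are complete in $L_2(\R)$, and therefore so are the functions $e_\la/\varrho$, $\la\in\La$, and their conjugates. It remains to take $\widehat g=1/\varrho$.

Conversely, if $g$ exists, then $\widehat g\ne0$ a.e. Let $S$ be a bounded set on which $|\widehat g|$ is bounded away from zero. If $x\in PW_S$ vanishes on $\La$, then $X/\overline{\widehat g}$ is orthogonal to all $e_{-\la}\widehat g$, so $x=0$. Hence $\sigma(\La)=\infty$, and $\La$ is not a Meyer set by Theorem \ref{meyer}. $\Box$

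\section{Discussion and future developments}

The results identify the patterns that obey the Landau bound. Several questions are not settled here.
\begin{enumerate}
\item For a pattern that is neither a Meyer set nor almost automorphic, the theorems give only $\sigma(\La)>D(\La)$. Is $\sigma(\La)$ always infinite in this case?
\item The weight $\varrho$ depends on $\La$ and is not explicit. Unlike the weights in \cite{D}, its singularities need not be isolated. No bound is obtained for the number of samples or for the admissible noise level.
\item Lemma \ref{dens}(ii) relies on a completeness theorem for intervals. An extension of Theorem \ref{main} to images would require a substitute for it in higher dimensions.
\end{enumerate}

\end{document}
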